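# EXACT CONFORMAL RECALIBRATION AFTER MODEL UPDATES FROM A WINDOW AND A SMALL AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a model update, a conformal threshold can be refreshed by using cached scores to decide which of the $n$ calibration examples to rescore. Statistical rank transport does this with coverage at least $1-\alpha-\delta_V$, an inflated threshold, and $\Omega(\sqrt n)$ evaluations of the new model. We give a rule that rescores a window of the cached order and a small random audit. Its coverage is at least $1-\alpha$ for every fixed update, even when the window is chosen from the calibration data. It returns exactly the full-recalibration threshold whenever the window contains every example that reaches or crosses the target ranks. Otherwise its rank error obeys a two-sided Bernstein bound. For order-preserving updates, a fixed window needs about $1/\alpha$ evaluations, within five of the minimum for any valid rule that is exact on such updates. For monotone updates with symmetric light-tailed residuals, an adaptive window comes arbitrarily close to the optimal leading constant without knowing the update. We also show that exactness requires a linear number of evaluations if the threshold must always dominate full recalibration with high probability.

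## 1 INTRODUCTION

Split conformal prediction thresholds a score at an order statistic of the calibration sample (Vovk et al., 2022). Fine-tuning, quantization, and pruning change the score. Recomputing the order statistic then takes one evaluation of the new model per calibration example, although the old scores may already put the examples in nearly the right order.

Statistical rank transport (SRT; Anonymous, 2027) exploits this order. It fits a monotone map between old and new scores, calibrates a residual radius on $r_E$ further examples, and allows $m$ calibration examples to violate that radius. Its Theorem 3 shows that the output dominates the full-recalibration threshold with probability at least $1-\delta_V$, which gives coverage at least $1-\alpha-\delta_V$. The allowance is paid even when the cached order is perfect. With no violations the output lies at least $m$ ranks too high, and the cost is always $\Omega(\sqrt n)$ (Appendix B).

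We prove coverage without passing through dominance. Our rule computes a candidate from a window and compares it with a few random examples from outside. It adds a safety margin only if this audit finds a disagreement. A small audit will usually miss rare disagreements, but rare disagreements remove little coverage. The main step is a leave-one-out inequality showing that the margin added after a detection pays for all the coverage lost without one.

We establish three results. First, one rule has the coverage guarantee of full recalibration for every update and reproduces its threshold when the window is adequate (Theorem 3). Second, these two properties cost about $(1-\alpha)/\alpha$ evaluations on order-preserving updates, whereas dominance together with exactness costs $\Omega(n)$ (Theorem 5). Third, under a monotone-plus-residual model, the adaptive rule asymptotically matches the cost of procedures that know the model and owe no coverage guarantee (Theorem 6). When dominance is wanted, Corollary 4 restores it without enlarging the window.

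## 2 Related work and problem setup

SRT is the closest work, and we take from it the problem and the idea of rescoring a contiguous block. Its Theorem 9 recovers the threshold exactly when deterministic intervals for all updated scores are given. Selection under uncertainty (Feder et al., 2000) and top-$k$ selection with weak and strong oracles (Oettershagen, 2026) also start from valid intervals. Yu et al. (2026) recover a conformal threshold by verifying enough labels to certify it. Our rule assumes no intervals and produces no certificate.

Prediction-powered and active inference correct a cheap proxy with a small sample (Angelopoulos et al., 2023; Zrnic & Candès, 2024). Einbinder et al. (2024) use such corrections for high-probability risk control. Synthetic-powered methods use unpaired auxiliary data and guarantee a relaxed worst-case level when those data are poor (Bashari et al., 2025a,b). Wieczorek (2023) treats stratified calibration samples by using one threshold per stratum. To our knowledge, no earlier rule with sublinear cost is both valid at the nominal level for every proxy and identical to full calibration for a good one. These two requirements correspond to robustness and consistency in algorithms with predictions (Lykouris & Vassilvitskii, 2018).

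Several ingredients are known. Our weighted counts follow Horvitz & Thompson (1952). The upper-stratum step of our coverage proof is the monotonicity argument of conformal risk control (Angelopoulos et al., 2022). Guarding against every possible test point comes from full and stable conformal prediction (Vovk et al., 2022; Ndiaye, 2022). The new step is to drop the usual test-point correction after a clean audit and still prove coverage.

Let $a_i=S_0(X_i,Y_i)$ be the cached scores and $b_i=S_1(X_i,Y_i)$ the updated scores. We assume that these $n$ pairs and the test pair are exchangeable, as they are for iid data and an independently fixed update. A procedure sees all cached scores and pays one evaluation for each updated score it reads. Put

$$N=n+1,\qquad k=\lceil N(1-\alpha)\rceil,$$

and assume $4\le k\le n-1$. Full recalibration returns the order statistic $b_{(k)}$. Set $b_{(j)}=-\infty$ for $j\le0$ and $b_{(j)}=+\infty$ for $j>n$.

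Ties in both scores are broken by one independent uniform label per example. Coverage after tie-breaking implies ordinary coverage, so we treat scores as distinct. Calibration examples are indexed so that $a_1<\dots<a_n$, and intervals of indices contain integers only.

## 3 Audited refresh

### 3.1 A threshold from one window

Fix audit sizes $m_-\ge1$ and $m_+\ge0$. A window $[l,u]$ is *admissible* if

$$l<k<u\le n,\qquad \frac{l}{N-k}\le m_-\le l-1,\qquad m_+\le n-u. \tag{1}$$

Its weights are $W_-=l/m_-$ and $W_+=(N-u)/(m_++1)$.

Imagine inserting the test point into the cached order and cutting the resulting list after positions $l$ and $u$. The calibration indices then split in one of three ways, which we call *placements*.

| Test position | Lower stratum $\mathcal L$ | Block $\mathcal B$ | Upper stratum $\mathcal H$ |
|---|---|---|---|
| $[1,l]$ | $[1,l-1]$ | $[l,u-1]$ | $[u,n]$ |
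| $[l+1,u]$ | $[1,l]$ | $[l+1,u-1]$ | $[u,n]$ |
| $[u+1,N]$ | $[1,l]$ | $[l+1,u]$ | $[u+1,n]$ |

Draw one uniformly random ordering of the calibration examples, independently of the data. For a given placement, the audit consists of the first $m_-$ members $A_-$ of $\mathcal L$ and the first $m_+$ members $A_+$ of $\mathcal H$. Define

$$\widehat L(t)=\#\{i\in A_-:b_i>t\},\quad B(t)=\#\{i\in\mathcal B:b_i\le t\},\quad \widehat H(t)=\#\{i\in A_+:b_i\le t\}.$$

The candidate $\tau$ is the $(k-l)$th smallest updated score in $\mathcal B$. The penalty is

$$\varphi(t)=\begin{cases}0,&\text{if }\max_{i\in A_-}b_i<\tau\le t,\\ 1+\widehat L(t),&\text{otherwise.}\end{cases} \tag{2}$$

The threshold of the placement is

$$T=\min\{t:G(t)\ge k\},\qquad G(t)=l+B(t)+W_+\widehat H(t)-W_-\varphi(t), \tag{3}$$

with $\min\emptyset=+\infty$. The penalty is nonincreasing. Hence $G$ is a nondecreasing, right-continuous step function, and it starts below $k$.

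**Proposition 1** (Leave-one-out count). *Fix $N$ score pairs in cached order and an admissible window. Delete the pair in position $J$, and let $T_J$ be the threshold (3) computed from the other pairs under the placement for position $J$. Then*

$$\sum_{J=1}^N\mathbb P\{b_J\le T_J\}\ge k,$$

*where the probabilities are over the audit only.*

### 3.2 Choosing the window from the calibration data

The window may be fixed in advance. It can also be found by the following *shell search*, which needs no separate sample.

Fix an integer $R_0\ge1$ and a number $\lambda>1$, and let $R_j=\lceil\lambda R_{j-1}\rceil$. Window $j$ is $[k-R_{j+1},k+R_{j+1}]$. Choose $j_{\max}\ge1$ so that windows $1,\dots,j_{\max}$ are admissible. The shells of index $j$ are

$$[k-R_j,\;k-R_{j-1}-1]\qquad\text{and}\qquad[k+R_{j-1}+1,\;k+R_j].$$

Two shells are *ordered* if every updated score in the lower one is below every updated score in the upper one. The *inner* version of a shell $[x,y]$ is $[x,y-1]$, and its *outer* version is $[x-1,y]$.

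Examine $j=1,2,\dots$ in turn. Let $j_-$ be the first index with ordered inner shells, and let $j_+$ be the second index with ordered outer shells. Each is set to $j_{\max}$ if it has not occurred by then. The search stops at $j_+$ and returns the windows indexed by $\mathcal J=\{j_-,\dots,j_+\}$. Every score it reads lies in window $j_+$.

**Lemma 2** (Insertion stability). *Insert any additional pair into the calibration list. Let $j^*$ be the first index whose shells are ordered in this list of length $N$, again capped at $j_{\max}$. Then $j^*\in\mathcal J$.*

### 3.3 The refresh rule

Let $\mathcal J$ consist of one prespecified admissible window or of the windows returned by the shell search. Return

$$\widehat q=\text{the largest threshold (3) over the windows in }\mathcal J\text{ and their three placements}. \tag{4}$$

The prediction set is $\{y:S_1(x,y)\le\widehat q\}$, so the old model is not needed at test time.

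A window $[l,u]$ *separates* if

$$\max_{i\le l}b_i<b_{(k-1)}\qquad\text{and}\qquad\min_{i\ge u}b_i>b_{(k)}.$$

Its *crossing count* is

$$D=\#\{i\le l:b_i>b_{(k)}\}+\#\{i\ge u:b_i\le b_{(k)}\}.$$

**Theorem 3** (Audited refresh). *For every exchangeable law of the score pairs, rule (4) has the following properties.*

1. ***Coverage.*** $\mathbb P\{S_1(X,Y)\le\widehat q\}\ge k/N\ge1-\alpha$.
2. ***Exactness.*** *If the smallest window in $\mathcal J$ separates, then $\widehat q=b_{(k)}$ for every outcome of the audit.*
3. ***Rank error.*** *Let $D$ be the crossing count of the smallest window, and let $W$ be the largest weight used. For $\delta\in(0,1)$ put*
$$x=\log(6|\mathcal J|/\delta),\qquad s=\big\lceil3\sqrt{WDx}+9Wx\big\rceil.$$
*Given the calibration data, $b_{(k-s)}\le\widehat q\le b_{(k+s)}$ with probability at least $1-\delta$.*
4. ***Cost.*** *If $[l,u]$ is the largest window in $\mathcal J$, the rule makes at most $u-l+1+m_-+m_+$ evaluations.*

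Suppose, for example, that the update moves no example by more than $d$ ranks. The window $[k-d-2,k+d+1]$ then separates. If it is admissible, the rule reproduces full recalibration with at most $2d+4+m_-+m_+$ evaluations. Coverage still holds if the guess of $d$ is wrong.

Part 3 covers updates that destroy the cached order. We always have $D\le2(n-k)$. An audit of size $M$, split in proportion to the strata, has $W=O(n/M)$. The rank error divided by $n$ is therefore $O(\sqrt{\alpha x/M}+x/M)$, the usual rate for split calibration on $M$ examples. The bound improves as $D$ falls.

### 3.4 Dominance and training-conditional coverage

Standard hypergeometric confidence bounds add the dominance statement of SRT. Fix $\delta_1,\delta_2\in(0,1)$ and put $s=\lfloor(n/m_-)\log(1/\delta_1)\rfloor$. Run the rule with $k+s$ in place of $k$ throughout, including in (1) and in the definition of separation.

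Use the third placement of the largest window. Let $\mathrm{Hyp}(p,d,m)$ count the marked items in $m$ draws without replacement from $p$ items, of which $d$ are marked. Define

$$d_-(y)=\max\{d:\mathbb P(\mathrm{Hyp}(l,d,m_-)\le y)>\delta_1\},$$
$$d_+(y)=\min\{d:\mathbb P(\mathrm{Hyp}(n-u,d,m_+)\ge y)>\delta_2\},$$
$$\underline G(t)=l-d_-(\widehat L(t))+B(t)+d_+(\widehat H(t)).$$

Return $\widehat q_{\rm dom}=\max\{\widehat q,\ \min\{t:\underline G(t)\ge k\}\}$.

**Corollary 4** (Dominance). *For every update, $\widehat q_{\rm dom}$ has coverage at least $1-\alpha$, and*

$$\mathbb P\{\widehat q_{\rm dom}\ge b_{(k)}\}\ge1-\delta_1-\delta_2.$$

*If the smallest window separates, then $\widehat q_{\rm dom}=b_{(k+s)}$. The cost bound of Theorem 3 is unchanged.*

With $m_-=r_E$ and $\delta_1$ close to $\delta_V$, the margin $s$ is close to the SRT allowance $m$. Here the margin only shifts the window, whereas SRT widens its block by $2m$. For iid data, a training-conditional guarantee follows as in SRT's Corollary 5, by first raising $k$ to the binomial tolerance rank.

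## 4 Optimality of the evaluation cost

### 4.1 Order-preserving updates

By the *identity law* we mean iid pairs with $b=a$ uniform on $[0,1]$. The lower bounds allow randomized adaptive procedures, including those that evaluate fresh examples.

**Theorem 5** (Cost of validity and of dominance). *Consider a procedure that makes at most $M$ evaluations under the identity law.*

1. *Suppose that it has coverage at least $k/N$ for every iid law and returns $b_{(k)}$ almost surely under the identity law. Then*
$$M\ge\frac{k}{N-k}.$$
*An instance of rule (4) has this coverage and is exact for every order-preserving update, using fewer than $k/(N-k)+5$ evaluations.*
2. *Let $s\ge0$ be an integer with $k+s\le n$ and $4(s+1)\le k$. Suppose that for every iid law the output is at least $b_{(k)}$ with probability at least $1-\delta$. Suppose also that under the identity law it is at most $b_{(k+s)}$ with probability at least $1/2$. Then*
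$$M\ge\min\Big\{\frac k2,\ \frac{k}{4(s+1)}\log\frac1{4\delta}\Big\}.$$

For $n=10{,}000$ and $\alpha=0.1$, part 1 gives a lower bound of 10 evaluations, and our rule uses 13. Part 2 with $s=0$ and fixed $\delta<1/4$ shows that no refinement of the dominance approach can be exact at sublinear cost.

### 4.2 Monotone updates with residual noise

Fix $\alpha$ and consider iid pairs with

$$b=h(a)+\sigma_nZ. \tag{5}$$

Here $h$ is strictly increasing, and $h(a)$ has a fixed continuous law. Near its $(1-\alpha)$-quantile this law has a positive continuous density, with value $f$ at the quantile. The residual $Z$ is independent of $a$ and has a fixed law that is symmetric, integrable, and nondegenerate.

Write $\psi(x)=\mathbb E(Z-x)_+$. We assume that $Z$ is bounded, or that

$$\psi(cx)/\psi(x)\to0\quad\text{as }x\to\infty,\text{ for every }c>1. \tag{6}$$

This is the integrated-tail form of Gnedenko's (1943) condition for relative stability of maxima. Gaussian and Laplace residuals satisfy it. Define $w$, $x_n$, and $R^*$ by

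$$w=nf\sigma_n,\qquad w\,\psi(x_n)=1,\qquad R^*=wx_n.$$

**Theorem 6** (Sharp cost of exact refresh). *In this model, suppose that $w\to\infty$ and $R^*=o(n)$.*

1. *Run the shell search with fixed $\lambda>1$, with $m_-\ge k/(N-k)$, and with $j_{\max}$ as large as admissibility allows. Suppose that $R_0\to\infty$ and $R_0+m_-+m_+=o(R^*)$. With probability tending to one, $\widehat q=b_{(k)}$ and the cost is at most $(2\lambda^4+o(1))R^*$.*
2. *Fix $0<c<1$. Every procedure making at most $2cR^*$ evaluations returns $b_{(k)}$ with probability tending to zero, even if it knows $h$, $\sigma_n$, and both laws.*

Since $\lambda$ can be arbitrarily close to one, the critical cost is $2R^*$. The rule uses none of the model parameters. For instance, $R_0=\lceil\log n\rceil$ and an audit of constant size work whenever $R^*\gg\log n$.

For standard Gaussian $Z$, the critical cost is asymptotic to $2w\sqrt{2\log w}$. For bounded residuals with $\operatorname{ess\,sup}|\sigma_nZ|=\varepsilon$, it is asymptotic to $2nf\varepsilon$. At radius $\varepsilon$, the SRT work bound is $r_T+r_E+2m+1+4n\rho\varepsilon$, where $r_T$ is its transport sample size and $\rho\ge f$ bounds the density.

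## 5 Discussion, Limitations, and Conclusion

A small audit gives a threshold computed from an untrusted cached order the coverage guarantee of full recalibration. It leaves that threshold unchanged when the window separates. In the two regimes of Section 4, the resulting cost cannot be materially reduced.

The guarantee of Theorem 3 is marginal over both the data and the audit. The rule cannot certify that a particular output is exact. With the smallest audit, a detected disagreement can produce an infinite threshold, so in practice the audit size should be chosen from the rank-error bound. Theorem 6 is proved only for model (5), although coverage does not depend on that model. As in SRT, the update must preserve exchangeability. We report no experiments.

## Reproducibility statement

Appendix A proves the results of Section 3. Appendix B proves Theorem 5 and the lower bound on the cost of SRT. Appendix C proves Theorem 6.

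## A Proofs for audited refresh

*Proof of Proposition 1.* Split the $N$ positions into $\mathcal L^\circ=[1,l]$, $\mathcal B^\circ=[l+1,u]$, and $\mathcal H^\circ=[u+1,N]$. The placement for $J$ consists of these sets with $J$ removed.

In this proof, $B$ and $\tau$ refer to $\mathcal B^\circ$. Let $T^\circ$ and $\varphi^\circ$ be the threshold and penalty obtained from this block and independent uniform audits of $\mathcal L^\circ$ and $\mathcal H^\circ$, of sizes $m_-$ and $m_+$. Step functions take their limiting values at $+\infty$. We prove three statements whose sum is the proposition:

$$\sum_{J\in\mathcal B^\circ}\mathbb P\{b_J\le T_J\}=\mathbb EB(T^\circ), \tag{7}$$

$$\sum_{J\in\mathcal H^\circ}\mathbb P\{b_J\le T_J\}\ge k-l-\mathbb EB(T^\circ)+W_-\mathbb E\varphi^\circ(T^\circ), \tag{8}$$

$$\sum_{J\in\mathcal L^\circ}\mathbb P\{b_J\le T_J\}\ge l-W_-\mathbb E\varphi^\circ(T^\circ). \tag{9}$$

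We use the following sampling identity. Choose $J$ uniformly from a stratum and then a uniform $m$-subset of the remainder. This is equivalent to choosing a uniform $(m+1)$-subset $A$, choosing $J$ uniformly in $A$, and auditing $A\setminus\{J\}$. The audited set is marginally a uniform $m$-subset of the whole stratum.

*The block.* Let $J\in\mathcal B^\circ$, and use the same audits for $T_J$ and $T^\circ$. For $t<b_J$, deleting $J$ does not change the set of block scores at or below $t$. That set determines $B(t)$, whether $\tau\le t$, and the value of $\tau$ when $\tau\le t$. So $G(t)$ is unchanged for all $t<b_J$. Hence $T_J<b_J$ if and only if $T^\circ<b_J$. Summing over $J$ gives (7).

*The upper stratum.* Fix the lower audit and put

$$c(t)=k-l-B(t)+W_-\varphi(t).$$

This function is nonincreasing. For large $t$, condition (1) gives $c(t)\le k-u+W_-\le N-u$.

Fix $A\subseteq\mathcal H^\circ$ of size $m_++1$, and define

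$$t_A=\min\{t:W_+\#\{i\in A:b_i\le t\}\ge c(t)\}.$$

It is finite because $W_+|A|=N-u$. Let $T^i$ be the threshold with upper audit $A\setminus\{i\}$. Removing an element can only lower the count, so $T^i\ge t_A$ for every $i\in A$. Therefore

$$\frac{N-u}{|A|}\sum_{i\in A}\mathbf 1\{b_i\le T^i\}\ge W_+\#\{i\in A:b_i\le t_A\}\ge c(t_A)\ge\frac1{|A|}\sum_{i\in A}c(T^i).$$

Average over $A$ and the lower audit. The sampling identity gives (8).

*The lower stratum.* Fix the upper audit, write $m=m_-$, and put $F(t)=l+B(t)+W_+\widehat H(t)$. Fix $m+1$ members of $\mathcal L^\circ$, with updated scores $y_1>\dots>y_{m+1}$, and set $y_{m+2}=-\infty$. Let $T^i$ and $\varphi_i$ be the threshold and penalty when all of them except $y_i$ are audited. We claim that

$$m\sum_{i=1}^{m+1}\mathbf 1\{y_i>T^i\}\le\sum_{i=1}^{m+1}\varphi_i(T^i). \tag{10}$$

Assume the left side is positive, and let $r$ be the largest index with $y_r>T^r$. The left side is at most $mr$. It suffices to show that $\varphi_i(T^i)\ge r$ for each of the $m$ indices $i\ne r$. Each of these audits contains $y_r$.

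Suppose first that $\varphi_r(T^r)=0$. Then $y_i<\tau\le T^r<y_r$ for all $i\ne r$, so $r=1$. An audit containing $y_1>\tau$ never uses the zero branch of (2). Hence $\varphi_i(T^i)\ge1=r$.

Suppose instead that $\varphi_r(T^r)>0$. The scores $y_1,\dots,y_{r-1}$ exceed $T^r$, so $\varphi_r(T^r)\ge r$. Since $T^r$ is finite, (3) gives $F(T^r)\ge k+W_-r$. For $i\ne r$ choose

$$t=\begin{cases}y_r,&i>r,\\ \max\{T^r,y_{r+1}\},&i<r.\end{cases}$$

In both cases $T^r\le t\le y_r$, and exactly $r-1$ scores of audit $i$ exceed $t$. The zero branch does not apply at $t$, because the audited score $y_r$ is at least $t$. Thus $\varphi_i(t)=r$ and $F(t)-W_-\varphi_i(t)\ge k$. It follows that $T^i\le t$, and so $\varphi_i(T^i)\ge\varphi_i(t)=r$. This proves (10).

Divide (10) by $m+1$, and average over the $(m+1)$-subset and the upper audit. The sampling identity gives

$$\frac ml\sum_{J\in\mathcal L^\circ}\mathbb P\{b_J>T_J\}\le\mathbb E\varphi^\circ(T^\circ),$$

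which is (9). ∎

*Proof of Lemma 2.* After the insertion, calibration example $i$ occupies position $i$ or $i+1$. Hence positions $[x,y]$ contain all calibration examples in $[x,y-1]$ and no calibration example outside $[x-1,y]$.

If the shells of an index are ordered after the insertion, its inner calibration shells are therefore ordered. This gives $j_-\le j^*$.

The inserted pair lies in the shells of at most one index. Among any two indices with ordered outer shells, at least one therefore has ordered shells after the insertion. This gives $j^*\le j_+$. Capping at $j_{\max}$ preserves both inequalities. ∎

*Proof of Theorem 3.*

*Coverage.* Condition on the unordered collection of the $N$ pairs and their tie-breaking labels. The position $J$ of the test pair is then uniform, and the index $j^*$ of Lemma 2 is fixed. For a prespecified window, let $j^*$ denote that window. Whatever $J$ is, the maximum (4) includes window $j^*$ with the placement for $J$. Hence $\widehat q\ge T_J$, and Proposition 1 gives coverage at least $k/N$.

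*Exactness.* The windows are nested, so all of them separate. Fix a placement. The $k$ smallest updated scores consist of all of $\mathcal L$ and $k-|\mathcal L|$ members of $\mathcal B$. The latter include $b_{(k-1)}$ and $b_{(k)}$. Thus $\tau=b_{(k)}$ when $|\mathcal L|=l$, and $\tau=b_{(k-1)}$ when $|\mathcal L|=l-1$.

In either case all scores in $\mathcal L$ are below $\tau$ and all scores in $\mathcal H$ are above it. So $\varphi(\tau)=0$ and $G(\tau)=k$, while $G(t)\le l+B(t)<k$ for $t<\tau$. Each placement returns its candidate $\tau$, and the largest candidate is $b_{(k)}$.

*Rank error.* Condition on the calibration data, which fixes $\mathcal J$. Fix a placement and a finite $t\in\{b_{(k-s)},b_{(k+s)}\}$. An infinite endpoint needs no proof. Put

$$L(t)=\#\{i\in\mathcal L:b_i>t\},\qquad H(t)=\#\{i\in\mathcal H:b_i\le t\}.$$

Then $L(t)+H(t)\le D+s$, and the rank of $t$ is $C(t)=|\mathcal L|-L(t)+B(t)+H(t)$.

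We have $|\mathcal L|\in\{l-1,l\}$, $|\mathcal H|\in\{N-u-1,N-u\}$, and $m_+\le|\mathcal H|$. The means of the two audit counts therefore satisfy

$$0\le l-W_-\mathbb E\widehat L(t)-\big(|\mathcal L|-L(t)\big)\le1,\qquad W_-\mathbb E\widehat L(t)\le L(t)+1,$$

$$H(t)-W_+\le W_+\mathbb E\widehat H(t)\le H(t).$$

Let $\Delta$ be $W_+\widehat H(t)-W_-\widehat L(t)$ minus its mean. Since $\varphi-\widehat L\in\{0,1\}$,

$$C(t)+\Delta-2W\le G(t)\le C(t)+\Delta+1. \tag{11}$$

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The two audits are independent, so the moment generating function of $\Delta$ is at most that of a sum of independent centered terms. These terms are bounded by $W$ and have total variance at most $W(D+s+1)$. Bernstein's inequality shows that each of $\Delta$ and $-\Delta$ exceeds

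$$z=\sqrt{2W(D+s+1)x}+\tfrac23Wx$$

with probability at most $e^{-x}$. Using $W\ge1$ and $x\ge1$,

$$z+2W\le\sqrt{2WDx}+\tfrac{s+1}2+\tfrac53Wx+2W<s.$$

By (11), outside an event of probability $2e^{-x}$ we have $G(b_{(k-s)})<k\le G(b_{(k+s)})$ at the finite endpoints. Then $b_{(k-s)}\le T\le b_{(k+s)}$. A union bound over the $3|\mathcal J|$ placements finishes the proof.

*Cost.* All blocks and examined shells lie in the largest window $[l,u]$. Every lower stratum contains $[1,l-1]$. An audited example from this interval must therefore be among its first $m_-$ members in the random ordering. Likewise, at most $m_+$ examples of $[u+1,n]$ are ever audited. ∎

*Proof of Corollary 4.* Coverage follows from $\widehat q_{\rm dom}\ge\widehat q$, and no new scores are read.

Condition on the data and take $t=b_{(k-1)}$. A random variable $V$ with distribution function $F_V$ satisfies $\mathbb P\{F_V(V)\le\delta\}\le\delta$. Applying this to $\widehat L(t)$ and to $-\widehat H(t)$ gives

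$$\mathbb P\{d_-(\widehat L(t))<L(t)\}\le\delta_1,\qquad\mathbb P\{d_+(\widehat H(t))>H(t)\}\le\delta_2.$$

Outside these events, $\underline G(t)\le k-1$. The function $\underline G$ is nondecreasing and jumps only at calibration scores, so $\widehat q_{\rm dom}\ge b_{(k)}$.

Under separation, $\widehat q=b_{(k+s)}$. At this value, $\widehat L=0$ and $l+B=k+s$. Since $\mathbb P\{\mathrm{Hyp}(l,d,m_-)=0\}\le e^{-dm_-/n}$, we have $d_-(0)\le s$. Hence $\underline G(\widehat q)\ge k$ and $\widehat q_{\rm dom}=\widehat q$. ∎

## B Lower bounds for order-preserving updates

*Proof of Theorem 5.* Starting from the identity law, corrupt each example independently with probability $\eta$ by setting $b=a+2$. Couple the clean and corrupted runs through the same cached scores and the same internal randomness. Given these, with probability at least $(1-\eta)^M$ no example evaluated in the clean run is corrupted. On that event the two runs have the same output.

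For part 1, this output is $a_k$, which has mean $k/N$. Its miscoverage under the corrupted law is $1-(1-\eta)a_k$. Validity therefore requires

$$(1-\eta)^M\big(1-(1-\eta)k/N\big)\le1-k/N\qquad\text{for all }\eta\in[0,1].$$

Equality holds at $\eta=0$, so the derivative of the left side there is nonpositive. This reads $k/N-M(1-k/N)\le0$, which is the lower bound.

For the upper bound, take the window $[k-2,k+1]$ with $m_-=\lceil(k-2)/(N-k)\rceil$ and $m_+=0$. It is admissible because $4\le k\le n-1$. It separates under every order-preserving update, and the cost is at most $m_-+4<k/(N-k)+5$.

For part 2, assume $M\le k/2$ and set $\eta=2(s+1)/k\le1/2$. Condition on a clean run whose output is at most $a_{k+s}$. At least $k/2$ of the first $k+s$ examples are unevaluated. The number of these that are corrupted is binomial with mean at least $s+1$, and it is independent of the evaluated examples.

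A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). When this happens, fewer than $k$ updated scores are at most $a_{k+s}$. If the two runs also agree, the output is below the corrupted $b_{(k)}$. Hence

$$\delta\ge\tfrac14(1-\eta)^M\ge\tfrac14e^{-2\eta M},$$

and rearranging proves the claim. ∎

*The cost of SRT.* Its allowance $m$ is the $(1-\delta_V)$-quantile of $\mathrm{BetaBin}(n,1,r_E)$. The mass function of this law is nonincreasing and equals $r_E/(n+r_E)$ at zero. Thus $(m+1)r_E\ge(1-\delta_V)n$. Its block contains the cached ranks from $\max\{1,k-m\}$ to $k$. Its cost is therefore at least

$$r_E+\min\{m+1,k\}\ge\min\big\{k,\ 2\sqrt{(1-\delta_V)n}\big\}.$$

## C Proof of the sharp cost theorem

Write $\bar F(x)=\mathbb P(Z>x)$, and let "whp" mean with probability tending to one. For $x<y$,

$$(y-x)\,\mathbb P(Z\ge y)\le\psi(x)-\psi(y)\le(y-x)\bar F(x). \tag{12}$$

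Since $w\to\infty$, we have $x_n\to\operatorname{ess\,sup}Z>0$ and $R^*\to\infty$. Boundedness or (6) then gives

$$w\psi(cx_n)\to0\quad(c>1),\qquad w\psi(cx_n)\to\infty\quad(0<c<1). \tag{13}$$

Index the examples by their offset $i$ from cached rank $k$, and rescale the scores:

$$\xi_i=nf\big(h(a_{k+i})-h(a_k)\big),\qquad V_i=nf\big(b_{k+i}-h(a_k)\big)=\xi_i+wZ_i.$$

The $Z_i$ are iid and independent of the cached scores. Let $V_{(r)}$ be the $r$th smallest of the $V_i$.

Uniform order statistics can be written as $\Gamma_r/\Gamma_{n+1}$, where $\Gamma_r$ is a sum of $r$ independent standard exponentials. By the strong law and $R_0\to\infty$, the ratios $(\Gamma_{k+i}-\Gamma_k)/i$ tend to one in probability, uniformly over $|i|\ge R_0$. The quantile function of $h(a)$ is continuously differentiable near $1-\alpha$, with derivative $1/f$ there. Consequently, for every $\gamma>0$ there is $\beta>0$ such that whp

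$$|\xi_i-i|\le\gamma|i|\qquad\text{for all }R_0\le|i|\le\beta n. \tag{14}$$

Since $\xi_i$ increases in $i$ and $R_0=o(R^*)$, it follows that

$$\max_{|i|\le3R^*}|\xi_i-i|=o_{\mathbb P}(R^*). \tag{15}$$

Below we condition on cached scores satisfying these estimates.

**Lemma 7** (Localization). *Fix $c>1$. For every sufficiently small $\gamma>0$, the following hold whp.*

1. *$V_i>\gamma R^*$ for all $i\ge cR^*$, and $V_i<-\gamma R^*$ for all $i\le-cR^*$.*
2. *$-\gamma R^*\le V_{(k-1)}<V_{(k)}\le\gamma R^*$.*

*Proof.* Take $\gamma<1/4$ with $(1-\gamma)c-\gamma>1$. Symmetry, (14), and a telescoping use of (12) give

$$\sum_{cR^*\le i\le\beta n}\mathbb P\{V_i\le\gamma R^*\}\le\frac{w}{1-\gamma}\,\psi\Big(\frac{(1-\gamma)(cR^*-1)-\gamma R^*}{w}\Big).$$

The right side tends to zero by (13). For $i>\beta n$ and large $n$, we have $\xi_i-\gamma R^*\ge\beta n/2$. These offsets contribute at most

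$$n\,\mathbb P\Big\{Z\ge\frac{\beta n}{2w}\Big\}\le\frac4\beta\,w\,\psi\Big(\frac{\beta n}{4w}\Big).$$

This also tends to zero, because $\beta n/(4w)\ge2x_n$ eventually. Negative offsets are treated in the same way, which proves part 1.

For part 2, let $K=\lceil2R^*\rceil$ and $d=\lfloor\gamma R^*/2\rfloor$. By (15), the expected number of offsets $|i|\le K$ with $V_i\le\gamma R^*$ is at least

$$\sum_{i=-K-d}^{K-d}\mathbb P\{i+wZ\le0\}.$$

Pairing $i$ with $-i$ shows that the terms with $|i|\le K-d$ sum to at least $K-d$. Each of the other $2d$ terms is at least $1-\bar F(3x_n/2)$, which is at least $1-2/R^*$ by (12). The expectation is thus at least $K+d-O(1)$, and the variance is $O(R^*)$.

By Chebyshev's inequality, whp at least $K+3$ of these $2K+1$ scores are at most $\gamma R^*$. By the mirror argument, whp at least $K+3$ of them are at least $-\gamma R^*$. Part 1 with $c=2$ puts the $k-K-1$ scores with $i<-K$ below $-\gamma R^*$, and those with $i>K$ above $\gamma R^*$. In total, at least $k$ scores are at most $\gamma R^*$, and at most $k-2$ are below $-\gamma R^*$. ∎

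**Lemma 8** (No early stop). *Fix $0<c<1$. Whp no index $j$ with $R_j\le cR^*$ has ordered inner shells.*

*Proof.* Choose $\gamma>0$ with $c'=(1+\gamma)c<1$, and put $y_j=(1+\gamma)R_j/w\le c'x_n$. For large $n$, each inner shell has at least $\kappa R_j$ members, where $\kappa=(1-1/\lambda)/2$.

By (14), each lower member has $V_i>0$ with probability at least $\bar F(y_j)$. Each upper member has $V_i<0$ with at least the same probability. Ordered shells cannot contain members of both kinds. So the probability that some such index has ordered inner shells is at most

$$2\sum_{j:\,R_j\le cR^*}\exp\{-\kappa R_j\bar F(y_j)\}. \tag{16}$$

For any fixed $A$ with $\bar F(A)>0$, the terms with $y_j\le A$ sum to $o(1)$, because the $R_j$ are distinct integers above $R_0\to\infty$. If $Z$ is bounded, the choice $A=c'\operatorname{ess\,sup}Z$ covers every term.

Otherwise, use (6) to choose $A$ with $\psi(\lambda y)\le\psi(y)/2$ for all $y\ge A$. For $y_j>A$, (12) gives

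$$R_j\bar F(y_j)\ge\frac{w\psi(y_j)}{2(\lambda-1)(1+\gamma)}.$$

Since $y_{j+1}\ge\lambda y_j$, these values of $w\psi(y_j)$ at least double each time $j$ decreases by one. The smallest is at least $w\psi(c'x_n)$, which diverges by (13). Hence the rest of (16) also tends to zero. ∎

*Proof of Theorem 6, part 1.* The largest admissible radius is of order $n$, so the cap does not affect radii of order $R^*$. Apply Lemma 8 with $c\in(1/\lambda,1)$. Whp the smallest returned window has radius $R_{j_-+1}\ge\lambda cR^*$. Since $\lambda c>1$, Lemma 7 shows that this window separates whp. Theorem 3 then gives $\widehat q=b_{(k)}$.

Now fix any $c>1$, and let $j_1$ be the first index with $R_{j_1}\ge cR^*$. By Lemma 7, whp the outer shells of indices $j_1+1$ and $j_1+2$ are ordered. Then $j_+\le j_1+2$, and the largest window has radius at most

$$R_{j_1+3}\le\lambda^4cR^*+O(1).$$

The audit costs $o(R^*)$. Since $c>1$ is arbitrary, the cost bound follows. ∎

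*Proof of Theorem 6, part 2.* Choose $c<c_1<c_2<1$ and a small $\gamma>0$ with $c_1+2\gamma\le c_2$. Condition on the cached scores, the procedure's randomness, and all evaluated scores. This fixes the rescaled output $t$, and the unevaluated $Z_i$ remain iid. By Lemma 7, the probability of success with $|t|>\gamma R^*$ tends to zero. We may therefore assume $|t|\le\gamma R^*$.

The scores are almost surely distinct, so success requires $\#\{i:V_i\le t\}=k$. This count is a constant plus a sum of independent Bernoulli variables. Let $v$ be its variance.

At least $2(c_1-c)R^*-1$ offsets with $|i|\le c_1R^*$ are unevaluated. By (15), each has $|t-\xi_i|\le c_2R^*$. By symmetry, both outcomes of its Bernoulli variable have probability at least $\bar F(c_2x_n)$. Hence

$$v\ge\big((c_1-c)R^*-\tfrac12\big)\bar F(c_2x_n).$$

This lower bound diverges, because (12) and (13) give

$$R^*\bar F(c_2x_n)\ge\frac{w\psi(c_2x_n)-1}{1-c_2}\to\infty.$$

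The characteristic function of the count has modulus at most $\exp\{-2v\sin^2(\theta/2)\}$. By Fourier inversion, the count takes any given value with probability at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\theta^2/\pi^2}\,d\theta\le\sqrt{\frac{\pi}{8v}}.$$

This tends to zero uniformly over the conditioning, which completes the proof. ∎
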